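# Nonlinear consensus protocols on switching digraphs: exact conditions for agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when scalar agents that exchange increasing nonlinear measurements of their states reach agreement over a switching directed network. The measurements may differ between agents, and their differences may pass through an odd continuous increasing coupling that satisfies a doubling condition at zero. We prove two characterizations. First, for three or more agents with possibly discontinuous measurements, agreement holds on every uniformly jointly rooted network if and only if the measurements have the same range and satisfy a pointwise Osgood condition. Second, take continuous measurements with the same range and any closed, shift-invariant set of graph sequences. Agreement holds for all edge weights and switching intervals bounded above and away from zero if and only if an explicit recursion on pairs of sets of agents always terminates. In the positive cases, agreement tolerates small disturbances along bounded trajectories. We apply the results to quantized and finite-time protocols.

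## 1. Introduction

Agreement over links that appear and disappear is well understood for linear protocols. By Moreau (2004), it is enough that the links accumulated over every time window of a fixed length contain a directed spanning tree. Such networks are called uniformly jointly rooted. Lin et al. (2007) extended this result to locally Lipschitz vector fields. They also showed, by a three-agent example with a square-root coupling, that continuity alone is not enough. Recent extensions such as Wu (2025) still require locally bounded coupling gains.

Two important families of protocols lie outside this theory. The first is the finite-time protocol

$$\dot x_i=\sum_j a_{ij}\,\mathrm{sign}(x_j-x_i)|x_j-x_i|^\alpha,\qquad 0<\alpha<1, \tag{1}$$

see Wang and Xiao (2010). The second is

$$\dot x=-Lf(x), \tag{2}$$

where $L$ is a graph Laplacian and the increasing map $f_i$ describes how the state of agent $i$ is measured. Quantized versions of (2) were studied by Ceragioli et al. (2011) and Frasca (2012). Wei et al. (2017) treated general increasing maps on a fixed graph. They proved convergence for different maps on a strongly connected graph, and for identical maps on a graph with a spanning tree. They left open the case of different maps with a spanning tree, as well as switching and robustness.

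We study a model that contains both (1) and (2). Its behavior under switching turns out to depend on the nonlinearities through one property: which agents can reach which measurement levels in finite time. We say that such an agent *captures* the level.

The paper makes two contributions. First, we find the exact class of nonlinearities for which Moreau's theorem holds. For $n\ge3$, it consists of the maps with a common range that capture no level (Theorem 3.5). Second, for continuous maps with a common range, we decide agreement under every closed, shift-invariant switching rule with weights and switching intervals bounded above and away from zero (Theorem 3.6). The criterion is a recursion on subsets of the agents, and the nonlinearities enter it only through the sets of capturing agents.

The second result gives the exact switching condition for (1), which does not depend on $\alpha$. It also settles the spanning-tree question of Wei et al. for continuous maps with a common range. For discontinuous maps we prove only the first characterization, and we show that the second does not extend to them.

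Our counterexamples develop the idea of an agent that alternates between two others, which appears in Moreau (2005) and Lin et al. (2007). Recursions on disjoint sets of nodes were used for products of stochastic matrices by Blondel and Olshevsky (2014).

Section 2 fixes the notation. Section 3 proves the characterizations, Section 4 applies them, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal I=\{1,\dots,n\}$. In a digraph $G$ on $\mathcal I$, an edge $j\to i$ means that $i$ receives information from $j$. The set $\mathrm{An}_G(i)$ of *ancestors* of $i$ consists of $i$ and all nodes with a directed path to $i$. A set of nodes is *autonomous* if no edge enters it. An autonomous strongly connected component is a *source component*, and $\mathrm{Src}(G)$ is the union of these components. Every node has an ancestor in $\mathrm{Src}(G)$. A digraph contains a directed spanning tree if and only if it has no two disjoint nonempty autonomous sets.

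A *network* is a measurable matrix function $A(t)=[a_{ij}(t)]$, $t\ge0$, with $a_{ii}=0$ and $0\le a_{ij}\le\bar a$ for some constant $\bar a$. Its graph at time $t$ has the edge $j\to i$ when $a_{ij}(t)>0$. A network is *uniformly jointly rooted* if there are $H,\mu>0$ such that, for every $t$, the edges with

$$\int_t^{t+H}a_{ij}(s)\,ds\ge\mu$$

contain a directed spanning tree. It is *uniformly jointly strongly connected* if these edges always form a strongly connected digraph.

A *switching rule* $\Sigma$ is a nonempty set of sequences $(G_0,G_1,\dots)$ of digraphs on $\mathcal I$ with two properties:

- It is shift-invariant: deleting the first term of a member gives a member.
- It is closed: a sequence is a member if each of its finite prefixes is a prefix of a member.

Examples are the shifts of a periodic sequence, all sequences drawn from a given family of graphs, and the sequences generated by a finite automaton.

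A network *follows* $\Sigma$ if there are $(G_k)\in\Sigma$, positive constants $\tau,\tau',\underline a$, and times $0=t_0\le t_1<t_2<\cdots$ such that the following holds. We have $t_1\le\tau'$, and $\tau\le t_{k+1}-t_k\le\tau'$ for $k\ge1$. Almost everywhere on $[t_k,t_{k+1})$, the weights lie in $[\underline a,\bar a]$ on the edges of $G_k$ and vanish elsewhere. Consecutive graphs may coincide, so a graph may stay active for any length of time.

A set of networks with a common bound $\bar a$ is a *closed class* if it is invariant under $A\mapsto A(s+\cdot)$ for $s\ge0$ and contains the weak* limits of its sequences.

**Lemma 2.1.** *With the constants in their definitions fixed, each of the following is a closed class: the uniformly jointly rooted networks, the uniformly jointly strongly connected networks, and the networks that follow a given rule $\Sigma$.*

*Proof.* Shift invariance is immediate. For the first two classes, window integrals converge under weak* convergence, and there are only finitely many digraphs. For the third, pass to a subsequence along which every $t_k$ converges and every $G_k$ is eventually constant. The limiting graph sequence lies in $\Sigma$, and the bounds on the weights persist on each limiting interval. ∎

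Throughout, *increasing* means nondecreasing, and $z_+=\max\{z,0\}$. The Filippov set of an increasing $f:\mathbb R\to\mathbb R$ is $\mathcal F[f](s)=[f(s^-),f(s^+)]$.

## 3. Multi-agent systems with nonlinear measurements and switching topology

Consider the protocol

$$\dot x_i=\sum_{j}a_{ij}(t)\,\psi(y_j-y_i),\qquad y_i\in\mathcal F[f_i](x_i). \tag{3}$$

**Assumption 3.1.** Each $f_i:\mathbb R\to\mathbb R$ is increasing. The coupling $\psi$ is continuous, odd and increasing, with $\psi(u)>0$ for $u>0$ and $\limsup_{u\downarrow0}\psi(2u)/\psi(u)<\infty$.

This assumption is in force from now on. A *solution* is a locally absolutely continuous $x$, together with a measurable output $y$, satisfying (3) almost everywhere. For $\psi(u)=u$ these are the Filippov solutions of (2). For continuous $f_i$ they are Carathéodory solutions, and $y_i=f_i(x_i)$. Uniqueness is not assumed.

The *range* of agent $i$ is the interval $R_i=\bigcup_s\mathcal F[f_i](s)$. As in Wei et al. (2017), the target set is

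$$\mathcal D=\Big\{x\in\mathbb R^n\ \Big|\ \bigcap_i\mathcal F[f_i](x_i)\ne\emptyset\Big\}.$$

It is closed, because the maps $\mathcal F[f_i]$ are locally bounded and have closed graphs. We say that *agreement holds* on a network if every solution on $[0,\infty)$ is bounded and $\mathrm{dist}(x(t),\mathcal D)\to0$.

For continuous maps we also use a stronger notion. Add a disturbance $d_i(t)$ to the right-hand side of (3). Agreement is *robust* on a class of networks if for all $r,\varepsilon>0$ there are $t^*,\eta>0$ such that, on every network of the class,

$$\sup_t|x(t)|\le r\ \text{ and }\ \sup_t\int_t^{t+1}|d|\le\eta\quad\Longrightarrow\quad\max_iy_i(t)-\min_iy_i(t)\le\varepsilon\ \text{ for } t\ge t^*.$$

Disturbances are absent unless they are mentioned.

For a level $c\in\mathbb R$, put

$$p_i^+(c)=\inf\{s\mid f_i(s)\ge c\},\qquad p_i^-(c)=\sup\{s\mid f_i(s)\le c\}.$$

**Definition 3.2.** Agent $i$ *captures $c$ from below* if $p=p_i^+(c)$ is finite and

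$$\int_{p-1}^{p}\frac{ds}{\psi(c-f_i(s))}<\infty .$$

It *captures $c$ from above* if $p=p_i^-(c)$ is finite and $\int_p^{p+1}ds/\psi(f_i(s)-c)<\infty$. The sets of such agents are denoted by $C^+(c)$ and $C^-(c)$, respectively.

To interpret this definition, let agent $i$ listen with unit weight to one neighbor that reports the constant $c$. If $c\in\mathcal F[f_i](x_i(0))$, the agent can rest with $y_i=c$. If $c>f_i(x_i(0)^+)$, there is an increasing solution, with speed at most $\psi(c-f_i(x_i(0)^+))$, that passes the point $z$ at time

$$\int_{x_i(0)}^z\frac{ds}{\psi(c-f_i(s))}. \tag{4}$$

This solution tends to $p_i^+(c)$, which may be $+\infty$. It arrives in finite time exactly when $i\in C^+(c)$, and it can then rest with $y_i=c$. The remaining case is symmetric.

If $f_i$ jumps at $p$, then agent $i$ captures $f_i(p^+)$ from below and $f_i(p^-)$ from above. The substitution $x\mapsto-x$, $f_i\mapsto-f_i(-\,\cdot)$ exchanges the two kinds of capture. We use this symmetry freely.

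We begin with a maximum principle. It needs an argument because $f_i\circ x_i$ need not be absolutely continuous.

**Lemma 3.3.** *Let all $f_i$ be continuous.*

*(i) Along every solution, $\max_iy_i$ does not increase and $\min_iy_i$ does not decrease. The same holds within any set of agents that is autonomous throughout a time interval.*

*(ii) If all outputs stay at most $c$ and $p_i^+(c)$ is finite, then $(x_i-p_i^+(c))_+$ does not increase. The symmetric statement holds for $p_i^-$.*

*(iii) If the ranges coincide, then solutions starting in a compact set exist for all time and stay in a compact set that does not depend on the network.*

*Proof.* (i) On a compact time interval, let $X_i$ be the running maximum of $x_i$. Put $Y_i=f_i(X_i)$ and $Y=\max_iY_i$. We must show that $Y$ is constant.

Suppose first that $Y_i=Y$ on a subinterval. Whenever $x_i=X_i$ there, agent $i$ has the largest output, so $\dot x_i\le0$ at almost all such times. Hence $X_i$, and with it $Y$, is constant on that subinterval.

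Now suppose that $Y$ is not constant. The support $K$ of the atomless measure $dY$ is covered by the finitely many closed sets $\{Y_i=Y\}$. Therefore, for some $i$ and some open interval $J$ meeting $K$, we have $Y_i=Y$ on $K\cap J$. Choose $a<b$ in $K\cap J$ with $Y(a)<Y(b)$. For $t\in[a,b]$, let $s$ be the last point of $K$ not exceeding $t$. Then

$$Y(t)=Y(s)=Y_i(s)\le Y_i(t).$$

Thus $Y_i=Y$ on $[a,b]$, contradicting the previous paragraph. The minimum is symmetric, and an autonomous set obeys (3) by itself.

(ii) Where $x_i>p_i^+(c)$, we have $y_i\ge c$ and hence $\dot x_i\le0$.

(iii) Let $m\le M$ be the extreme outputs over the compact set of initial states. If $m=M$, the solutions are constant by (i). Otherwise $p_i^+(M)$ and $p_i^-(m)$ are finite, since $m,M\in R_i$. The claim then follows from (i) and (ii). ∎

For continuous maps with a common range, call a solution on $[0,\infty)$ *extremal* at the levels $m<M$ if

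$$\max_iy_i\equiv M,\qquad\min_iy_i\equiv m,$$

and all the functions $(x_i-p_i^+(M))_+$ and $(p_i^-(m)-x_i)_+$ are constant. Its extreme sets

$$S^+(t)=\{i\mid y_i(t)=M\},\qquad S^-(t)=\{i\mid y_i(t)=m\}$$

are nonempty and disjoint.

**Lemma 3.4.** *Let the $f_i$ be continuous with a common range.*

*(i) If no network in a closed class has an extremal solution, then agreement holds and is robust on that class.*

*(ii) For an extremal solution, $S^+(t)$ and $S^-(t)$ are autonomous at almost every $t$.*

*(iii) For an extremal solution, if $i\notin C^+(M)$ and $i\in S^+(t)$, then $i\in S^+(s)$ for all $s\le t$. The same holds for $C^-(m)$ and $S^-$.*

*Proof.* (i) Consider uniformly bounded solutions on networks of the class, with disturbances tending to zero in $L^1_{\rm loc}$. Along a subsequence, the states converge locally uniformly and the weights converge weakly*. The weights enter (3) linearly and the other factors converge locally uniformly. The limit is therefore an undisturbed solution on a network of the class.

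Suppose that robustness fails for some $r,\varepsilon$. Then there are such solutions whose outputs differ by more than $\varepsilon$ at times tending to infinity. Shift these times to zero and take a diagonal limit. We obtain a bounded solution on $\mathbb R$ with output spread at least $\varepsilon$ at time zero. Every forward shift of its network belongs to the class.

By Lemma 3.3(i), its largest and smallest outputs have limits $M$ and $m$ as $t\to-\infty$, and $M-m\ge\varepsilon$. A limit of shifts toward $-\infty$ gives a bounded solution with constant extreme outputs $M$ and $m$. Along this solution, the functions in the definition of extremality are monotone by Lemma 3.3(ii). A further limit of shifts toward $+\infty$ makes them constant. This is an extremal solution, a contradiction.

Agreement follows from robustness and Lemma 3.3(iii).

(ii) On the set of times at which $i\in S^+(t)$, the state $x_i$ takes a single value. Hence $\dot x_i=0$ almost everywhere on that set. Every term of (3) is then nonpositive, and an edge from outside $S^+(t)$ would contribute a negative term. The argument for $S^-$ is symmetric.

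(iii) While $x_i<p_i^+(M)$, we have $\dot x_i\le n\bar a\,\psi(M-f_i(x_i))$. Since the integral in Definition 3.2 diverges, $x_i$ cannot reach $p_i^+(M)$ from below in finite time. ∎

We can now identify the nonlinearities for which Moreau's theorem holds. No continuity is assumed.

**Theorem 3.5.** *For $n\ge3$, the following are equivalent.*

*(a) Agreement holds on every uniformly jointly rooted network.*

*(b) Agreement holds on every such network that is periodic and piecewise constant, with weights in $\{0,1\}$.*

*(c) The ranges $R_i$ coincide and no agent captures any level.*

*With the convention $1/0=\infty$, the absence of capture means that for all $i\in\mathcal I$ and $p\in\mathbb R$,*

$$\int_0^1\frac{ds}{\psi\big(f_i(p^+)-f_i(p-s)\big)}=\int_0^1\frac{ds}{\psi\big(f_i(p+s)-f_i(p^-)\big)}=\infty. \tag{5}$$

*Under (c), the maps are continuous, and agreement is robust for fixed $H,\mu,\bar a$.*

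*Proof.* If the first integral in (5) is finite, then $p=p_i^+(f_i(p^+))$ and the level $f_i(p^+)$ is captured from below. Conversely, if $c$ is captured from below at $p=p_i^+(c)$, then $c\le f_i(p^+)$ and the first integral is finite. The second integral is symmetric. Since (a) implies (b), three steps remain.

*(i) Condition (c) implies (a) and robustness.* A jump would give a capture, so the maps are continuous. Suppose that a uniformly jointly rooted network has an extremal solution. By Lemma 3.4(iii), the sets $S^\pm(t)$ can only shrink, so they are eventually constant. By Lemma 3.4(ii), the weights entering these two disjoint nonempty sets then vanish almost everywhere. This contradicts joint rootedness. Lemmas 2.1 and 3.4(i) give the claim.

*(ii) Condition (b) implies that the ranges coincide.* Suppose that $c\in R_r\setminus R_j$. Use the fixed star rooted at $r$, and let $r$ report $c$. The level $c$ lies above or below all of $R_j$. By (4) or its mirror image, there is a solution in which $x_j$ is unbounded.

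*(iii) Condition (b) excludes capture.* Let $R$ be the common range. By symmetry and renumbering, suppose that agent 2 captures a level $M$ from below. Then $M\in R$ and $M>\inf R$. We first arrange that there is a state $\bar x_3$ with

$$M\in\mathcal F[f_3](\bar x_3),\qquad f_3(\bar x_3^-)>\inf R. \tag{6}$$

Choose any $\bar x_3$ with the first property. If the second fails, then $f_3$ jumps at $\bar x_3$ from the value $\min R$, so agent 3 captures $\min R$ from above. Reflect and renumber, so that agent 2 captures $M=\max R$ from below. Now $f_3=M$ on a half-line, and (6) holds for large $\bar x_3$.

Choose $\bar x_1$ with $m:=f_1(\bar x_1^+)<f_3(\bar x_3^-)$. For $i\ge4$, choose $\bar x_i$ with $m\in\mathcal F[f_i](\bar x_i)$. Put $p=p_2^+(M)$ and

$$\theta=\int_{p-\psi(M-m)}^p\frac{ds}{\psi(M-f_2(s))}<\infty.$$

Repeat the following phases, with unit weights:

1. For one time unit, use the edges $1\to2$ and $1\to i$ for $i\ge4$.
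2. For $\theta$ time units, use the edge $3\to2$.
3. For one time unit, use the edge $2\to3$.

This network is uniformly jointly rooted.

Start agent 2 at $p$ and every other agent at $\bar x_i$. Let agent 3 always report $M$, and let all agents other than 2 and 3 always report $m$. In the first phase, agent 2 rests or descends by at most $\psi(M-m)$. By (4), it is back at $p$ by the end of the second phase. In the third phase it reports $M$, so agent 3 does not move.

We obtain a periodic solution in which only agent 2 can move. Since $\mathcal F[f_1](\bar x_1)$ and $\mathcal F[f_3](\bar x_3)$ are disjoint, its compact orbit does not meet the closed set $\mathcal D$. This contradicts (b). ∎

When capture is possible, more connectivity is needed. The next result says exactly how much.

Let $G$ be a digraph and $S,C\subset\mathcal I$. Call a node $j$ *secure* if $\mathrm{An}_G(j)\subset S$, and define

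$$\Gamma_G^C(S)=\big\{i\ \big|\ \text{every }j\in\mathrm{An}_G(i)\text{ is secure or belongs to }C\setminus\mathrm{Src}(G)\big\}. \tag{7}$$

Informally, if the agents in $S$ hold an extreme level and those in $C$ can capture it, then $\Gamma_G^C(S)$ is the set that can hold it after $G$ has been active.

The set (7) is autonomous in $G$ and increases with $S$ and $C$. Each of its members has a secure source ancestor. Consequently $\Gamma_G^C(\emptyset)=\emptyset$, and disjoint sets have disjoint images even when different sets $C$ are used for them.

Given levels $m<M$ and a sequence $(G_k)$, a pair of disjoint sets $(S_0^+,S_0^-)$ *survives* if both recursions

$$S^+_{k+1}=\Gamma_{G_k}^{C^+(M)}(S_k^+),\qquad S^-_{k+1}=\Gamma_{G_k}^{C^-(m)}(S_k^-) \tag{8}$$

stay nonempty for all $k$.

**Theorem 3.6.** *Let the $f_i$ be continuous with a common range $R$, and let $\Sigma$ be a switching rule. Agreement holds on every network that follows $\Sigma$ if and only if no pair survives, for any $m<M$ in $R$ and any sequence in $\Sigma$. More precisely:*

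*(a) If no pair survives, then agreement holds, and it is robust for fixed $\tau,\tau',\underline a,\bar a$.*

*(b) Suppose that $(S_0^+,S_0^-)$ survives at the levels $m<M$. Let $X$ be any compact set of states with $x_i\ge p_i^+(M)$ on $S_0^+$ and $x_i\le p_i^-(m)$ on $S_0^-$. Then there is a piecewise constant network following $\Sigma$ on which every solution starting in $X$ satisfies*

$$\max_iy_i(t)\ge M,\qquad\min_iy_i(t)\le m\qquad\text{for all }t\ge0.$$

*In particular, agreement then fails on an open set of initial states.*

*Proof.* Steps (i) and (ii) prove (a). Steps (iii) and (iv) prove (b).

*(i) Extreme sets between switches.* Suppose that a network following $\Sigma$ has an extremal solution, and fix $k\ge1$. We claim that $S^+(t)$ is autonomous in $G_k$ for **every** $t\in(t_k,t_{k+1}]$.

Otherwise, let $j\to i$ be an edge with $y_j(t)<y_i(t)=M$. At almost every time shortly before $t$, continuity gives

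$$\dot x_i\le\underline a\,\psi(y_j-y_i)+n\bar a\,\psi(M-y_i)<0.$$

Thus $x_i$ strictly decreases to the value $x_i(t)\ge p_i^+(M)$. This contradicts the constancy of $(x_i-p_i^+(M))_+$.

*(ii) The recursion contains the extreme sets.* We show that

$$S^+(t_{k+1})\subset\Gamma_{G_k}^{C^+(M)}\big(S^+(t_k)\big). \tag{9}$$

Let $i\in S^+(t_{k+1})$ and $j\in\mathrm{An}_{G_k}(i)$. By step (i), $j\in S^+(t_{k+1})$. We must show that $j$ is secure for $S^+(t_k)$ in each of two cases.

If $j\notin C^+(M)$, then $j\in S^+(t)$ throughout the interval, by Lemma 3.4(iii). Step (i) gives $\mathrm{An}_{G_k}(j)\subset S^+(t)$ for $t\in(t_k,t_{k+1}]$. By continuity, the same holds at $t_k$.

If $j\in\mathrm{Src}(G_k)$, then $Q=\mathrm{An}_{G_k}(j)$ is a source component. Its largest output does not increase, by Lemma 3.3(i), and equals $M$ at $t_{k+1}$. Hence $Q$ meets $S^+(t)$ throughout the interval. Since $Q$ is strongly connected, step (i) gives $Q\subset S^+(t)$ for $t\in(t_k,t_{k+1}]$, and again this extends to $t_k$.

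This proves (9), and the statement for $S^-$ is symmetric. By monotonicity of $\Gamma$, the pair $(S^+(t_1),S^-(t_1))$ survives along $(G_1,G_2,\dots)\in\Sigma$. So if no pair survives, there is no extremal solution. Lemmas 2.1 and 3.4(i) now give (a).

*(iii) Choice of weights.* Assume the hypothesis of (b). By Lemma 3.3(iii), all solutions from $X$ stay in one compact set, whatever the network. Put

$$z_i=(p_i^+(M)-x_i)_+,\qquad u_i=(M-y_i)_+,\qquad v_i=\psi(u_i).$$

Choose $D,\bar u>0$ such that $z_i\le D$ and $u_i\le\bar u$ on that compact set. By Assumption 3.1, there is $K\ge1$ with $\psi(u)\le K\psi(u/2)$ on $[0,\bar u]$. For $u,u'\in[0,\bar u]$ we then have

$$\psi(u-u')\ge-\psi(u'),\qquad\psi(u-u')\ge\frac{\psi(u)}K-2\psi(u'). \tag{10}$$

The first inequality follows from monotonicity and oddness. The second is immediate if $u'\le u/2$. If $u'>u/2$, it follows from the first and from $\psi(u)\le K\psi(u')$.

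Fix $k$. Let $Z$ be the set of nodes that are secure for $S_k^+$ in $G_k$, and put $U=S_{k+1}^+\setminus Z$. Then $Z$ is autonomous, $U\subset C^+(M)$, and each node of $U$ is reachable from $Z$ within $S_{k+1}^+$.

For $i\in U$, let $\ell_i\in\{1,\dots,n\}$ be its distance from $Z$, and let $\pi(i)$ be its predecessor on a shortest path from $Z$. Give each edge $\pi(i)\to i$ the weight

$$W=4K(4nK)^n.$$

Make the symmetric construction for $S_{k+1}^-$, with its own constants. The two constructions do not interfere, because $S_{k+1}^+$ and $S_{k+1}^-$ are disjoint and autonomous. Give all remaining edges of $G_k$ weight one.

*(iv) Capture in bounded time.* Suppose that $y_i\ge M$ on $S_k^+$ when $G_k$ becomes active. By Lemma 3.3(i), $y_i\ge M$ on $Z$ for as long as $G_k$ is active. Hence $v_i=0$ on $Z$. For $i\in U$, we claim that almost everywhere

$$\dot z_i\le-W\Big(\frac{v_i}K-2v_{\pi(i)}\Big)+\sum_{j\in U}v_j. \tag{11}$$

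Where $z_i>0$, this follows from (10) and $y_j-y_i\ge u_i-u_j$, since all in-neighbors of $i$ lie in $Z\cup U$. Where $z_i=0$, we have $v_i=0$ and $\dot z_i=0$ almost everywhere, so (11) holds there too.

Let $\lambda_i=(4nK)^{-\ell_i}$ and $V=\sum_{i\in U}\lambda_iz_i$. Then $\sum_i\lambda_i\le1$. Each node is the predecessor of at most $n$ nodes, so

$$\sum_{i\in U}2\lambda_iv_{\pi(i)}\le\frac1{2K}\sum_{j\in U}\lambda_jv_j.$$

Since $W\lambda_j/(2K)\ge2$, summing (11) with the weights $\lambda_i$ yields

$$\dot V\le-\sum_{j\in U}v_j.$$

Define the increasing functions $g_j(z)=\psi\big(M-f_j(p_j^+(M)-z)\big)$ for $z\ge0$, so that $v_j=g_j(z_j)$. If $V>0$, some $j\in U$ has $z_j\ge V$, and therefore $\dot V\le-\min_{j\in U}g_j(V)$. Consequently $V$ reaches zero, and stays there, within the time

$$\theta^+=\sum_{j\in C^+(M)}\int_0^D\frac{dz}{g_j(z)}<\infty.$$

From then on, $y_i\ge M$ on $S_{k+1}^+$. The symmetric argument gives a time $\theta^-$ for $S_{k+1}^-$. The constants $W$ and $\theta^\pm$ do not depend on $k$.

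Keep each $G_k$ active for $1+\theta^++\theta^-$ time units. By induction, $y_i(t_k)\ge M$ on $S_k^+$ and $y_i(t_k)\le m$ on $S_k^-$ for all $k$. These sets are nonempty, so Lemma 3.3(i) gives the inequalities in (b) at all times. The solutions are bounded and hence stay at a positive distance from $\mathcal D$. Finally, $X$ can be chosen with nonempty interior. ∎

**Remark 3.7.** The maps enter Theorem 3.6 only through the finitely many distinct pairs $(C^+(M),C^-(m))$. For a periodic rule, each recursion is decided within $3^n$ periods, since there are $3^n$ pairs of disjoint sets.

For example, let $n=3$ and repeat the single-edge graphs $3\to2$, $2\to3$, $1\to2$. A pair can survive only if one of its sets contains agent 1, the other contains agent 3, and agent 2 can rejoin the latter. Thus agreement holds for all admissible weights and intervals exactly when agent 2 captures no level. The regularity of $f_1$ and $f_3$, beyond continuity, is irrelevant.

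Joint strong connectivity leads to a different threshold from that of Theorem 3.5.

**Theorem 3.8.** *Let the $f_i$ be continuous with a common range. Assume that $n\ge4$, or that $n=3$ and the maps are identical. Agreement holds on every uniformly jointly strongly connected network if and only if there are no levels $m<M$ for which both $C^+(M)$ and $C^-(m)$ are nonempty.*

*Proof.* Suppose that there are no such levels, and consider an extremal solution. By Lemma 3.4(iii), one of its extreme sets can only shrink, so it is eventually constant. By Lemma 3.4(ii), it is then a nonempty proper set that no weight enters. This contradicts joint strong connectivity. Lemmas 2.1 and 3.4(i) give agreement.

Conversely, let $i\in C^+(M)$ and $j\in C^-(m)$ with $m<M$, taking $i=j$ if $n=3$. Choose distinct agents $h,l\notin\{i,j\}$. Repeat the single-edge graphs

$$h\to i,\quad i\to h,\quad l\to j,\quad j\to l,\quad l\to i,\quad h\to j,$$

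followed by $i\to k$ and $k\to i$ for each remaining agent $k$. Their union is strongly connected.

Start (8) from $(\{h\},\{l\})$. The only edge entering $h$ is used just after $i$ has joined the upper set. The only edge entering $l$ is used just after $j$ has joined the lower set. Hence the pair survives, and Theorem 3.6(b) applies to the rule formed by the shifts of this sequence. ∎

**Remark 3.9.** For continuous maps with a common range, no dwell time is needed if the instantaneous graphs are rooted often enough. Let $\kappa(A)$ be the minimum, over disjoint nonempty sets $S,S'$, of the weight entering $S$ plus the weight entering $S'$. Thus $\kappa(A)>0$ exactly when the graph contains a spanning tree.

Since $\kappa$ is concave and continuous, the networks with $\int_t^{t+H}\kappa(A(s))\,ds\ge\mu$ for all $t$ form a closed class for fixed $H,\mu,\bar a$. By Lemma 3.4(ii), this class has no extremal solution. Hence agreement holds and is robust on it. In particular, different continuous maps with a common range reach agreement on every fixed digraph with a spanning tree.

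## 4. Applications to quantized and finite-time consensus

We first take $\psi(u)=u$. The symmetric, asymmetric and logarithmic quantizers considered by Wei et al. (2017) all have jumps. Theorem 3.5 therefore gives the following.

**Corollary 4.1.** *Let $n\ge3$ and $\psi(u)=u$. If even one $f_i$ is discontinuous, then agreement fails on some periodic uniformly jointly rooted network with weights in $\{0,1\}$. If the maps are locally Lipschitz with a common range, then agreement holds on every uniformly jointly rooted network.*

For the uniform quantizer $q(s)=\lfloor s+\tfrac12\rfloor$, the failure can be arbitrarily large and can affect every Filippov solution from an open set.

**Example 4.2.** Let $n=3$ and $f_i=q$, and fix an integer $N\ge2$. With unit weights, repeat the edge $3\to2$ for $N$ time units, both edges between 2 and 3 for one unit, and the edge $1\to2$ for one unit. Start from

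$$|x_1|<\tfrac12,\qquad0<x_2<N-\tfrac12,\qquad|x_3-N|<\tfrac12.$$

In the first phase, agent 2 rises with speed at least one until it reaches $N-\frac12$. While $y_3=N$, its velocity is positive just below this point and zero just above it. It therefore stays at $N-\frac12$ through the second phase. This forces $y_2=N$ almost everywhere in that phase, so agent 3 does not move. In the third phase, agent 2 remains in $(0,N-\frac12]$. Thus agents 1 and 3 never move, and $x_3-x_1>N-1$ forever.

**Remark 4.3.** Theorem 1 of Frasca (2012), as stated in its arXiv version, asserts quantized consensus whenever the links that are active for an infinite total time contain a spanning tree. Example 4.2 contradicts this statement. So does the constant solution $(0,\frac12,1)$ when the undirected edges $\{1,2\}$ and $\{2,3\}$ alternate. The proof there passes from a path of persistent links to a path that is present at a single instant, and such a path need not exist.

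Continuity cannot be removed from Theorem 3.6, as the next example shows.

**Example 4.4.** Let $n=4$ and $f_i=q$. Alternate the path $1\to2\to3\to4$ and its reverse, each for a quarter of a time unit with unit weights. Both graphs are spanning trees, so no pair survives (8).

Start from $(\frac32,1,0,-\frac12)$. Take $y=(2,1,0,0)$ on the first path and $y=(1,1,0,-1)$ on the second. Agents 2 and 3 move up by $\frac14$ and back, while agents 1 and 4 rest. This periodic Filippov solution never meets $\mathcal D$.

We turn to the finite-time protocol (1). For a digraph $G$, let $\rho_G(i)=\mathrm{An}_G(i)\cap\mathrm{Src}(G)$, and extend $\rho_G$ to sets by taking unions. For a sequence $(G_k)$, put

$$\rho_k=\rho_{G_0}\circ\cdots\circ\rho_{G_{k-1}}.$$

**Corollary 4.5.** *Let $\Sigma$ be a switching rule and $0<\alpha<1$. The following are equivalent.*

*(a) Protocol (1) reaches agreement on every network that follows $\Sigma$.*

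*(b) Protocol (2) reaches agreement on every such network, for all continuous increasing maps with a common range.*

*(c) Protocol (3) reaches agreement on every such network, for all such maps and every coupling satisfying Assumption 3.1.*

*(d) For every sequence in $\Sigma$, there is $k$ such that $\rho_k(i)\cap\rho_k(j)\ne\emptyset$ for all $i,j$.*

*Proof.* With $C=\mathcal I$, formula (7) becomes $\Gamma_G^{\mathcal I}(S)=\{i\mid\rho_G(i)\subset S\}$. The recursion started from $S_0$ then gives $S_k=\{i\mid\rho_k(i)\subset S_0\}$.

Under (d), no pair survives with $C^\pm=\mathcal I$. By monotonicity, none survives with smaller capture sets. Theorem 3.6 gives (c), which implies (a) and (b).

Suppose that (d) fails for some sequence. For every $k$ there are then disjoint sets of the form $\rho_k(i)$ and $\rho_k(j)$. One such pair of sets occurs for infinitely many $k$. It survives with $C^\pm=\mathcal I$, because a recursion that becomes empty stays empty.

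In (1), every agent captures every level from both sides, so (a) fails by Theorem 3.6. For (2), give every agent the map

$$f(s)=\mathrm{sign}(s)\big(1-\sqrt{1-|s|}\big)\ \text{ for }|s|\le1,\qquad f(s)=s\ \text{ for }|s|>1.$$

Then $C^+(1)=C^-(-1)=\mathcal I$, so (b) fails as well. ∎

**Remark 4.6.** For a constant Laplacian $L$ of $G$, the $(i,j)$ entry of $\lim_{t\to\infty}e^{-tL}$ is positive exactly when $j\in\rho_G(i)$. Condition (d) therefore says that the product of these limit matrices along the sequence is eventually scrambling, meaning that any two rows share a positive column.

**Remark 4.7.** The thresholds are easy to evaluate for $n\ge3$ identical maps.

- For $f(s)=s$, Moreau's theorem holds exactly when $\int_0^1du/\psi(u)=\infty$.
- For $\psi(u)=u$ and a map that equals $s\,|\log|s||^\beta$ near zero and is locally Lipschitz elsewhere, it holds exactly when $\beta\le1$.
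- For $\psi(u)=u$ and $f(s)=\mathrm{sign}(s)|s|^\alpha$ with $0<\alpha<1$, only the level zero is captured. Agreement fails on some uniformly jointly rooted network, but by Theorem 3.8 it holds on every uniformly jointly strongly connected one.

## 5. Conclusions

For three or more agents, joint rootedness guarantees agreement exactly when the measurement ranges coincide and no agent can reach a neighbor's constant reading in finite time. For continuous measurements with a common range, the recursion (8) decides agreement under every switching rule, for weights and switching intervals bounded above and away from zero. In the positive cases the outputs converge to a common constant, and the states converge when the maps are strictly increasing. Our proofs give no convergence rate. A criterion for individual switching rules with discontinuous measurements remains open, and Example 4.4 shows that it must account for agents resting at a jump.
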